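# On the Learnability of Arbitrary Metrics: Tight Sample Bounds for Contrastive Learning under a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning of an arbitrary metric on $n$ points takes $\Theta(n^2)$ labeled triplets. A margin between positives and negatives reduces this to nearly linear for Euclidean data, but existing margin bounds leave general metrics open. We determine the sample complexity for every fixed margin. Suppose each negative is more than $\gamma$ times as far from its anchor as the positive, and let $N$ be the largest number of edges in an $n$-vertex graph with no cycle of length at most $\gamma+1$. We prove that the VC dimension lies between $\lfloor N/2\rfloor$ and $(16+2\log_2\gamma)N$. It is therefore $\Theta(n^2)$ below margin 3, $\Theta(n^{3/2})$ from 3 up to 5, and $\Theta(n^{4/3})$ from 5 up to 7. A deterministic polynomial-time algorithm reaches error $\varepsilon$ from $O(N\log(2\gamma/\varepsilon)/\varepsilon)$ examples, regardless of the number of negatives per example. In contrast, a learner that returns an arbitrary metric fitting the sample with margin $\gamma$ can need polynomially more data.

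## 1 Introduction

Much of the supervision used in representation learning consists of comparisons. An example names an anchor $x$, a positive $y$ and one or more negatives $z$, and asserts that $y$ is the closest of them to $x$. The learner must predict new comparisons from the same unknown distribution.

Alon, Avdiukhin, Elboim, Fischer and Yaroslavtsev [3] studied this problem on a domain of $n$ points. For arbitrary metrics, they showed that $\Theta(n^2)$ examples are necessary and sufficient. They also considered separated examples, in which the negative is farther away by a factor $1+\alpha$. For Euclidean distances, they showed that $\tilde O(n/\alpha^2)$ such examples suffice in any dimension.

The second result does not cover graph distances, edit distances or transport costs, which need not be close to Euclidean. The first does not use the margin. This leaves a basic case open: *how many separated comparisons are needed when the triangle inequality is the only structure available?*

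The answer is a **girth law**. For every fixed margin, the VC dimension has the same order as the largest number of edges in a graph without short cycles.

Our starting point is the work of Shihab, Akter and Sharma [16] on correlation clustering. They show that clusterings have VC dimension $n-1$, because any $n$ pairs contain a cycle and transitivity forbids cutting exactly one edge of it. They also impute missing values from witness paths of two edges. A margin makes the same reasoning valid on *short* cycles: no edge can be more than $t$ times as long as each of $t$ other edges that join its endpoints.

Comparisons bring a further difficulty. They reveal no lengths and may occur at many scales, so a predictor needs both a sparse graph of witnesses and an ordering of its edges. Recording the ordering costs $\log n$ bits per edge. We show that a locally minimal ordering can be rebuilt from one example and $\log_2 t$ bits per edge.

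### 1.1 Contributions

Let $t=\lfloor\gamma\rfloor$, and let $N$ be as in the abstract.

1. **VC dimension for every margin (Theorem 3.1).** For triplets and for quadruplets, the VC dimension is between $\lfloor N/2\rfloor$ and $(16+2\log_2t)N$. For fixed $\gamma$, the sample complexity is $\Theta((N+\log(1/\delta))/\varepsilon)$. No conjecture is assumed.

2. **A polynomial-time learner (Theorems 4.4 and 4.5).** Our algorithm fits any realizable sample, and its output can be compressed to $2N$ examples with a small amount of side information. Its sample complexity does not depend on the number of negatives.

3. **Optimal imputation of numerical distances (Proposition 5.1).** When distances themselves are observed, shortest paths in the sample achieve stretch $\gamma$ with failure rate $O(N/m)$, which is optimal.

4. **A separation from plain fitting (Theorem 6.1).** The worst metric that fits the sample has sample complexity governed by $\sqrt\gamma$ in place of $\gamma$. On quadruplets it needs $\Omega(n^2)$ examples for every $\gamma<9$.

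### 1.2 Related Work

The closest work is [3], whose upper bounds for $k$ negatives carry an extra factor $\log(k+1)$. Its margin problem for embeddings was taken up again by Arvanitakis, Chatziafratis, Luo and Makarychev [7]. The VC dimension $n-1$ of clusterings also appears in [9].

The trade-off between stretch and girth is classical for spanners [6], embeddings [15] and distance oracles [17], all of which start from known distances. High-girth graphs also give lower bounds for ordinal embeddings [4, 10]. Our lower bound uses the truncated graph metrics of [15].

Counting ordered greedy spanners already bounds the VC dimension by $O(N\log n)$, so the exponent of $n$ is implicit in this literature. The new results are the exact order, the compression scheme and learner behind it, and the separation from plain fitting. The first step of our algorithm adapts the peeling method of Aho et al. [2] for trees, and the second is a version of the greedy spanner [6]. The passage from compression to generalization is due to Littlestone and Warmuth [14].

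## 2 Preliminaries

Let $V$ be a set of $n\ge5$ points, and let $E=\binom V2$ be its pairs, viewed as edges. For a pseudometric $\rho$ on $V$, write $\rho(e)$ for the length of $e\in E$. Fix a real $\gamma\ge1$ and put $t=\lfloor\gamma\rfloor$.

**Definition 2.1 (Examples and margin).** A *query* is a set of at least two pairs. An *example* $(e,L)$ is a query in which one pair $e$ is labeled short and the remaining pairs $L$ are labeled long. It has *margin $\gamma$* under $\rho$ if
$$\rho(f)>\gamma\rho(e)\qquad\text{for all }f\in L.$$
A sample or distribution is *$\gamma$-realizable* if one pseudometric gives margin $\gamma$ to all of its examples. A predictor receives a query and errs unless it names the short pair.

A triplet is a query $\{xy,xz\}$, and a quadruplet is any query with two pairs. An anchor with $k$ negatives gives a query with $k+1$ pairs.

**Definition 2.2 (VC dimension).** A set of two-pair queries is *shattered* if each of its labelings is $\gamma$-realizable. Let $\mathrm{VC}_3$ and $\mathrm{VC}_4$ be the largest sizes of shattered sets of triplets and quadruplets, respectively.

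**Definition 2.3 (Witness paths).** A *witness path* for $e$ is a path of at most $t$ edges joining the endpoints of $e$. The edge $e$ is itself such a path. A set $F\subseteq E$ *spans* $e$ if it contains a witness path for $e$.

By the triangle inequality,
$$F\text{ spans }e\quad\Longrightarrow\quad \rho(e)\le t\max_{h\in F}\rho(h).\tag{1}$$

Let $N_t(n)$ be the largest number of edges in a simple $n$-vertex graph with no cycle of length at most $t+1$, and write $N=N_t(n)$. Appendix A states the standard facts that we use about $N$ and about partial concept classes.

## 3 VC Dimension of Margin Comparisons

We begin with the characterization.

**Theorem 3.1 (Girth law).** For every $n\ge5$ and $\gamma\ge1$,
$$\lfloor N/2\rfloor\le \mathrm{VC}_3\le \mathrm{VC}_4\le(16+2\log_2t)\,N.$$
Moreover, $\mathrm{VC}_4=O(N\log\log n)$ uniformly in $\gamma$.

*Proof sketch.* For the lower bound, split an extremal graph into paths of two edges, and treat each as a triplet. Keep either edge of each path. The discarded edges then have graph distance at least $t+1$. For the upper bound, count the compressed descriptions of Theorem 4.4. Appendix C has the full proof. ∎

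**Corollary 3.2 (Sample complexity).** Fix $\gamma\ge1$, and let $\varepsilon,\delta\le1/100$. Learning $\gamma$-realizable triplets or quadruplets to error $\varepsilon$, with probability $1-\delta$, has sample complexity
$$\Theta\!\left(\frac{N+\log(1/\delta)}{\varepsilon}\right).$$

The order of growth can change only at odd integers:

| Margin | VC dimension |
|---|---|
| $1\le\gamma<3$ | $\Theta(n^2)$ |
| $3\le\gamma<5$ | $\Theta(n^{3/2})$ |
| $5\le\gamma<7$ | $\Theta(n^{4/3})$ |
| $9\le\gamma<11$ | $\Theta(n^{6/5})$ |
| $2k-1\le\gamma<2k+1$, $k$ fixed | $\Theta(N_{2k-1}(n))$, which is $O(n^{1+1/k})$ |

In particular, the VC dimension at margin $2k-1$ is $\Theta(n^{1+1/k})$ if and only if the Erdős girth conjecture holds for $k$.

*Remark (additive margins).* Suppose $\rho\le1$ and examples satisfy $\rho(f)>\rho(e)+\alpha$, where $0\le\alpha<1$. Theorem 3.1 then holds with $\gamma=1/(1-\alpha)$. For the upper bound, note that $\rho(e)<(1-\alpha)\rho(f)$. For the lower bound, the metrics of Appendix C, divided by $t+1$, have gap $t/(t+1)>\alpha$.

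## 4 Learning from a Sparse Witness Graph

We next give the algorithm behind the upper bound. Queries in this section may have any size.

**Definition 4.1 (Levels and depth).** A *level function* is a map $w:E\to\{0,1,2,\dots\}$. For $a\ge1$, put $F_a=\{h:w(h)\ge a\}$. The *depth* $D_w(e)$ is the largest $a$ for which $F_a$ spans $e$, or $0$ if there is none. We call $w$ *correct* on $(e,L)$ if $D_w(e)>D_w(f)$ for every $f\in L$.

Thus $w$ predicts that the deepest pair is the short one, and ties count as errors. Since the sets $F_a$ are nested,
$$w\text{ is correct on }(e,L)\iff\text{some }F_a\text{ spans }e\text{ and no pair of }L.\tag{2}$$
The function $1+1/(1+D_w)$ takes values in $(1,2]$, so it is a metric, and it makes the same predictions.

> **Algorithm 1: Witness-Learn**
>
> **Input:** an integer $t$ and examples $(e_i,L_i)$, $i\in[m]$.
>
> 1. **Peel.** Set $I=[m]$. While $I$ is nonempty, remove an index $i\in I$ such that $\{e_j:j\in I\}$ spans no pair of $L_i$.
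> 2. **Sparsify.** Scan the examples in reverse order of removal. Keep $e_i$ if the pairs already kept do not span it. If $h_1,\dots,h_q$ are kept in this order, set $w(h_j)=q+1-j$. Set $w=0$ elsewhere.
> 3. **Tighten.** While some positive value $w(h)$ can be lowered by one with $w$ remaining correct on every example, lower it.
> 4. **Return** $w$.

The algorithm does not need to know $N$.

### 4.1 Sparsity and Local Minimality

**Lemma 4.2 (Sparse fit).** On a $\gamma$-realizable sample, Algorithm 1 runs in polynomial time. Its output is correct on every example, is nonzero on at most $N$ pairs, and takes values at most $N$.

For the output $w$, define the *release level* of example $i$ by
$$a_i=\min\{a\ge1:F_a\text{ spans no pair of }L_i\}.$$

**Lemma 4.3 (Every level is forced by one example).** If $w(h)=a\ge1$, there is an example $i$ with $a_i=a$ such that $F_a$ spans $e_i$ and every witness path for $e_i$ in $F_a$ contains $h$.

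Both proofs are in Appendix B.1.

### 4.2 Compression and Generalization Guarantees

A *description* is a pair of sets $A\subseteq[m]$ and $B\subseteq[m]\times[t]$, each of size at most $N$. It mentions at most $2N$ examples. For $m\ge N$, the number of descriptions is at most
$$\Phi(m)=\left(\frac{3m}{N}\right)^{N}\left(\frac{3tm}{N}\right)^{N}.\tag{3}$$

**Theorem 4.4 (Compression).** There is a fixed decoder that takes a description, together with the examples it mentions, and returns a level function. For every $\gamma$-realizable sample, some description decodes to the output of Algorithm 1.

*Proof sketch.* The set $A$ identifies $F_1$. For each $h\in F_1$, the set $B$ stores the example from Lemma 4.3 and the position of $h$ on a canonical witness path. A decoder that has rebuilt $F_1,\dots,F_a$ can recognize the examples released at level $a$ and compute their paths. It therefore knows which edges to delete to obtain $F_{a+1}$. See Appendix B.2. ∎

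**Theorem 4.5 (Learning with any number of negatives).** Let $\varepsilon,\delta\in(0,1/2)$.

(a) Given $m\ge4N$ independent examples from a $\gamma$-realizable distribution, with probability at least $1-\delta$ Algorithm 1 has error at most
$$\frac2m\left(N\ln\frac{9tm^2}{N^2}+\ln\frac1\delta\right).$$
Hence $O\big((N\log(2t/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ examples suffice for error $\varepsilon$.

(b) For an arbitrary distribution, let $\mathrm{OPT}_\gamma$ be the least probability, over pseudometrics, that an example lacks margin $\gamma$. There is a learner, not necessarily efficient, that reaches error at most $\mathrm{OPT}_\gamma+\varepsilon$ with probability $1-\delta$ from $O\big((N\log(2t/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ examples.

The implied constants are absolute. The proof is in Appendix B.3.

*Remark (restricted pairs).* If all short pairs belong to a graph $\Gamma$, the proofs allow $N$ to be replaced by the largest number of edges in a subgraph of $\Gamma$ with no cycle of length at most $t+1$.

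## 5 Path Imputation for Numerical Distances

When the lengths are observed, the cycle argument applies directly. Suppose that $m$ pairs are drawn independently from an unknown distribution and their $\rho$-values are revealed. An estimate $\hat\rho$ *fails* on $e$ unless $\rho(e)\le\hat\rho(e)\le\gamma\rho(e)$.

**Proposition 5.1 (Optimal imputation).** Shortest-path distance in the weighted sample graph fails on a fresh pair with probability at most $N/(m+1)$, averaged over the sample. If $m\ge N$, every estimator has failure probability at least $(N-1)/(8m)$ for some metric and distribution.

The proof is in Appendix D.

## 6 Lower Bound for Plain Fitting

The savings above depend on the triangle inequality. Without it, every pair can independently have length $1$ or $\gamma+1$, so $\Omega(n^2)$ triplets are shattered at every margin. We now show that they also depend on how the learner chooses among consistent metrics.

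Say that $\hat\rho$ *fits* a sample if it gives margin $\gamma$ to every example. It errs on $(e,L)$ if $\hat\rho(f)\le\hat\rho(e)$ for some $f\in L$.

**Theorem 6.1 (Square-root law for plain fitting).** Let $r=\lfloor\sqrt\gamma\rfloor$.

(a) With probability at least $1-\delta$ over $m$ independent examples, every pseudometric that fits them has error at most $(4N_r(n)\ln n+\ln(1/\delta))/m$.

(b) There is a $\gamma$-realizable distribution on quadruplets for which every sample of size $m$ is fitted by a metric of error at least $1-m/N_r(\lfloor n/2\rfloor)$.

(c) If $\gamma<5$, there is such a distribution on triplets, with error at least $1-m/\lfloor n/3\rfloor^2$.

*Proof sketch.* A fitting metric can distort both sides of an unseen comparison. It can lengthen the short pair and shorten the long pair, each by a factor of about $\sqrt\gamma$. Cycles longer than $r+1$ do not prevent this. The full proof is in Appendix E. ∎

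Parts (a) and (b) match, at constant accuracy, up to a factor $O(\log n)$. At margin 5, for example, plain fitting can need $\Omega(n^2)$ quadruplets, while Algorithm 1 needs $O(n^{4/3})$.

## 7 Conclusion

For every fixed margin, the sample complexity of learning an arbitrary metric from triplets or quadruplets is determined by an extremal girth number. Short cycles provide a sparse set of witnesses, and local minimality makes their ordering cheap to describe.

Several questions remain. When the margin grows with $n$, our VC bounds differ by a factor $O(\min\{\log 2\gamma,\log\log n\})$. An explicit exponent for $k=4$ and $k\ge6$ requires solving the corresponding girth problem. The polynomial-time learner loses a factor $\log(1/\varepsilon)$ against Corollary 3.2, and we do not have an efficient agnostic learner.

## Appendix A: Deferred Preliminaries

### A.1 Graphs without Short Cycles

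A spanning tree gives $N_t(n)\ge n-1$. Every graph has a bipartite subgraph with at least half its edges, so
$$\tfrac12N_{2k-1}(n)\le N_{2k}(n)\le N_{2k-1}(n).$$
The Moore bound gives $N_{2k-1}(n)\le n^{1+1/k}+n$. The girth conjecture [11] asserts that this order is attained for each fixed $k$. It holds for $k=1,2,3,5$, by complete graphs, projective planes and the constructions of [8]. Taking a random induced subgraph shows that $N_t(\lfloor n/2\rfloor)=\Omega(N_t(n))$.

### A.2 Partial Concept Classes

A partial concept is a function with values in $\{0,1,\star\}$. A class shatters a set if it realizes every $\{0,1\}$-labeling of that set.

**Theorem A.1 ([1] for the upper bound, [5] for the lower bound).** A partial concept class of VC dimension $d\ge2$ has realizable PAC sample complexity $\Theta((d+\log(1/\delta))/\varepsilon)$ for $\varepsilon,\delta\le1/100$, with absolute constants.

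Each pseudometric defines a partial concept on two-pair queries. It names the short pair when the margin condition holds, and returns $\star$ otherwise. Definition 2.2 gives the VC dimension of this class. Thus Corollary 3.2 follows from Theorems 3.1 and A.1.

## Appendix B: Full Proofs for the Learner

### B.1 Sparsity and Local Minimality

**Proof of Lemma 4.2.** Let $\rho$ realize the sample.

*Peeling never gets stuck.* Given a nonempty set $I$, choose $i\in I$ maximizing $\rho(e_i)$. By (1), every pair spanned by $\{e_j:j\in I\}$ has length at most $t\rho(e_i)\le\gamma\rho(e_i)$. No such pair belongs to $L_i$, so $i$ may be removed.

Let $S_i$ consist of $e_i$ and the short pairs of all examples removed after $i$. Whichever valid choices Step 1 makes, $S_i$ spans no pair of $L_i$.

*At most $N$ pairs are kept.* Suppose the kept pairs contain a cycle of length at most $t+1$. The last edge of this cycle to be kept was already spanned by the others, contrary to the rule in Step 2. Hence $q\le N$.

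*The level function is correct.* Immediately after example $i$ is scanned, the kept pairs span $e_i$. They form a nonempty prefix of $h_1,\dots,h_q$, and so equal one of the sets $F_a$ defined at the end of Step 2. They also lie in $S_i$, so they span no pair of $L_i$. By (2), $w$ is correct on example $i$.

Step 3 preserves correctness and only lowers values. It makes at most $q(q+1)/2$ changes. Each spanning test is a breadth-first search, so the total running time is polynomial. ∎

**Proof of Lemma 4.3.** For every example $i$, we have $a_i=1+\max_{f\in L_i}D_w(f)$. Correctness gives $D_w(e_i)\ge a_i$. Thus $F_{a_i}$ spans $e_i$ and no pair of $L_i$.

Lowering $w(h)$ from $a$ to $a-1$ replaces $F_a$ by $F_a\setminus\{h\}$ and changes no other level set. Since Step 3 has stopped, this change makes some example $i$ incorrect.

If $a_i\ne a$, then $F_{a_i}$ is unchanged, and the example stays correct by (2). Therefore $a_i=a$. The set $F_a\setminus\{h\}$ still spans no pair of $L_i$, so by (2) it cannot span $e_i$. Hence every witness path for $e_i$ in $F_a$ contains $h$. ∎

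### B.2 The Compression Scheme

**Proof of Theorem 4.4.** Fix an ordering of $V$. When $F$ spans $e$, let $P(F,e)$ be the lexicographically first witness path for $e$ in $F$, read from the smaller endpoint of $e$. This path depends only on $F$ and $e$, and its edges are numbered by elements of $[t]$.

*Encoding.* Let $w$ be the output of Algorithm 1. For each $h\in F_1$, do the following.

- Put into $A$ the index of an example whose short pair is $h$. One exists by Step 2.
- Let $a=w(h)$, and take the example $i$ given by Lemma 4.3. Then $h$ is the $j$th edge of $P(F_a,e_i)$ for some $j\in[t]$. Put $(i,j)$ into $B$.

By Lemma 4.2, both sets have size at most $N$.

*Decoding.* Set $F'_1=\{e_i:i\in A\}$. For $a=1,\dots,N$, form $F'_{a+1}$ from $F'_a$ as follows. Consider each $(i,j)\in B$ for which $a$ is the first index such that $F'_a$ spans no pair of $L_i$. Mark the $j$th edge of $P(F'_a,e_i)$, ignoring the entry if that edge is undefined. Then delete all marked edges at once. Return
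$$w'(h)=|\{a\in[N]:h\in F'_a\}|.$$
This decoder is defined for every description and reads only the examples mentioned in it.

*Correctness.* We have $F'_1=F_1$. Suppose that $F'_b=F_b$ for all $b\le a$. The entries considered at step $a$ are then exactly those with $a_i=a$.

An entry stored for $h$ satisfies $a_i=w(h)$. The entries considered are therefore exactly those stored for the edges of level $a$. Each marks the edge for which it was stored, since $P(F'_a,e_i)=P(F_a,e_i)$. Hence
$$F'_{a+1}=F_a\setminus\{h:w(h)=a\}=F_{a+1}.$$
By induction all the level sets agree. Since $w\le N$, it follows that $w'=w$. ∎

The count (3) follows from $\sum_{j\le N}\binom Mj\le(3M/N)^N$ for $M\ge N$, applied with $M=m$ and $M=tm$.

### B.3 Generalization

**Proof of Theorem 4.5.** (a) Fix a description before drawing the sample. Its decoded predictor depends on at most $2N$ examples and is independent of the others, of which there are at least $m/2$. The probability that it has error greater than $\eta$ and is correct on all these other examples is at most $\exp(-\eta m/2)$.

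Take a union bound over the descriptions, with
$$\eta=\frac{2(\ln\Phi(m)+\ln(1/\delta))}{m}.$$
With probability at least $1-\delta$, every decoded predictor that is correct on the sample has error at most $\eta$. By Lemma 4.2 and Theorem 4.4, the output of Algorithm 1 is such a predictor.

For the sample bound, put $x=m/N$. The term $2\ln(9tx^2)/x$ is at most $\varepsilon/2$ once $x\ge C\log(2t/\varepsilon)/\varepsilon$, for an absolute constant $C$. The remaining term is at most $\varepsilon/2$ once $m\ge4\ln(1/\delta)/\varepsilon$.

(b) Return a decoded predictor of least empirical error. For each fixed description, apply Hoeffding's inequality to the examples it does not mention. Including the mentioned examples changes its empirical error by at most $2N/m$. A union bound shows that, with probability at least $1-\delta/2$, the empirical and true errors of all decoded predictors differ by at most
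$$\Delta=\sqrt{\frac{\ln\Phi(m)+\ln(4/\delta)}{m}}+\frac{2N}{m}.$$

Let $\rho^*$ attain $\mathrm{OPT}_\gamma$. A minimizer exists because there are finitely many possible examples. With probability at least $1-\delta/2$, at most a fraction $\mathrm{OPT}_\gamma+\Delta$ of the sample lacks margin $\gamma$ under $\rho^*$. The rest of the sample is $\gamma$-realizable, so some decoded predictor is correct on all of it.

The returned predictor therefore has true error at most $\mathrm{OPT}_\gamma+2\Delta$. The stated sample size makes $2\Delta\le\varepsilon$. ∎

## Appendix C: Full Proof of the VC Bounds

**Proof of Theorem 3.1.** Every triplet is a quadruplet, so $\mathrm{VC}_3\le\mathrm{VC}_4$.

**Lower bound.** Let $G$ be a graph on $V$ with $N$ edges and no cycle of length at most $t+1$. It is connected, since otherwise an edge could be added between two components. For $F\subseteq E(G)$, define the metric
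$$\rho_F(uv)=\min\{t+1,\operatorname{dist}_F(u,v)\}.$$
An edge of $G$ outside $F$ cannot be spanned by $F$, because that would create a forbidden cycle. Thus
$$\rho_F(e)=1\ \text{ for }e\in F,\qquad \rho_F(e)=t+1>\gamma\ \text{ for }e\in E(G)\setminus F.\tag{4}$$

We split $G$ into $\lfloor N/2\rfloor$ edge-disjoint paths of two edges, using the standard proof of Kotzig's theorem [13]. Root a spanning tree and process each vertex after its children. At a nonroot vertex, pair up the unused incident edges other than its parent edge. If one remains, pair it with the parent edge, which is still unused. At the root, pair up the unused incident edges. At most one edge is left overall.

Each path $y,x,z$ gives a triplet $\{xy,xz\}$. Given any labeling of these triplets, let $F$ be the set of short pairs. By edge-disjointness and (4), $\rho_F$ realizes the labeling with margin $\gamma$.

**Upper bound.** Suppose that $m\ge N$ queries are shattered. By Lemma 4.2 and Theorem 4.4, each labeling is determined by a description and the labels of the at most $2N$ queries it mentions. Therefore $2^m\le4^N\Phi(m)$. With $x=m/N$, this reads
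$$2^x\le36\,t\,x^2.$$
If $x\ge16$, then $2\log_2x\le x/2$, and so $x\le2\log_2(36t)<11+2\log_2t$. In all cases, $x\le16+2\log_2t$.

**Uniform bound.** Put $t_0=2\lceil\log_2n\rceil-1$. If $t\le t_0$, the bound just proved is $O(N\log\log n)$. If $t>t_0$, a set shattered with margin $\gamma$ is also shattered with margin $t_0$. The Moore bound gives $N_{t_0}(n)\le3n$, while $N\ge n-1$. The same conclusion follows. ∎

## Appendix D: Full Proof for Path Imputation

**Proof of Proposition 5.1.** Shortest-path distance never underestimates $\rho$. For the other direction, we use the leave-one-out argument of [12].

Among $m+1$ independent draws, call a draw $e$ *bad* if the other $m$ draws contain no path between its endpoints of length at most $\gamma\rho(e)$. A repeated pair is not bad, so the bad draws form a simple graph. This graph has no cycle of length at most $t+1$: a longest edge $e$ of such a cycle would have an alternative path of length at most $t\rho(e)$. At most $N$ draws are therefore bad. By exchangeability, the last draw is bad with probability at most $N/(m+1)$.

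For the lower bound, take $G$ from Appendix C and use $\rho_F$ with $F\subseteq E(G)$ uniformly random. Give mass $1/(2m)$ to each of $N-1$ edges, and the remaining mass to the last edge. Each of the $N-1$ edges is unseen with probability at least $1/2$.

By (4), the length of an unseen edge is uniform on $\{1,t+1\}$, independently of the observations. No estimate is valid for both lengths, since $\gamma<t+1$. The failure probability, averaged over $F$, is thus at least
$$(N-1)\cdot\frac1{2m}\cdot\frac12\cdot\frac12.$$
Some $F$ attains this average. ∎

## Appendix E: Full Proof of the Bounds for Plain Fitting

**Proof of Theorem 6.1.** (a) In this part, witness paths have at most $r$ edges. Given a pseudometric $\rho$, scan all pairs in nondecreasing order of length, and keep those not yet spanned. As in Lemma 4.2, at most $N_r(n)$ pairs are kept.

Let $b(e)$ be the kept pair whose insertion first makes $e$ spanned. Then
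$$\rho(b(e))\le\rho(e)\le r\rho(b(e)).$$
Define
$$Z_\rho=\{(e,L):\rho(b(f))\le r\rho(b(e))\text{ for some }f\in L\}.$$

If $\rho(f)\le\rho(e)$, then $\rho(b(f))\le r\rho(b(e))$. So $Z_\rho$ contains every example on which $\rho$ errs. On the other hand, each example in $Z_\rho$ has a long pair $f$ with
$$\rho(f)\le r\rho(b(f))\le r^2\rho(b(e))\le\gamma\rho(e).$$
So $Z_\rho$ is disjoint from any sample that $\rho$ fits.

The set $Z_\rho$ is determined by the sequence of kept pairs, together with the number of kept pairs of length at most $r\rho(h)$ for each kept $h$. There are at most $n^{2N_r(n)}$ choices for each of these two lists. A fixed set of probability greater than $\eta$ misses the sample with probability at most $\exp(-\eta m)$. A union bound proves (a).

(b) Take an extremal graph on $\lfloor n/2\rfloor$ vertices with no cycle of length at most $r+1$, and a disjoint copy of it. For a uniformly random edge $e$, with copy $e'$, the example is $(e,\{e'\})$. This distribution is realized by the metric equal to $1$ within the first copy and to $(r+1)^2>\gamma$ on all other pairs.

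Given a sample, let $S$ be the set of edges seen and $U$ the set of edges not seen. Choose $\lambda$ with $\gamma/(r+1)<\lambda<r+1$. Define
$$\hat\rho=\begin{cases}\min\{r+1,\operatorname{dist}_S\}&\text{within the first copy},\\ \lambda\min\{r+1,\operatorname{dist}_{U'}\}&\text{within the second copy},\\ (r+1)^2&\text{on all other pairs},\end{cases}$$
where $U'$ is the copy of $U$. Both copies have diameter at most $(r+1)^2$, so $\hat\rho$ is a metric.

A seen example has $\hat\rho(e)=1$ and $\hat\rho(e')=\lambda(r+1)>\gamma$. An unseen example has $\hat\rho(e)=r+1>\lambda=\hat\rho(e')$. Thus $\hat\rho$ fits the sample and errs on every unseen example.

(c) Take disjoint sets $X,Y,Y'$ of size $\lfloor n/3\rfloor$ and a bijection $y\mapsto y'$ from $Y$ to $Y'$. Draw $(x,y)$ uniformly from $X\times Y$, and use the example $(xy,\{xy'\})$. This distribution is realized by the metric equal to $1$ within $X\cup Y$ and to $5$ on all other pairs.

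Choose $\lambda$ with $\max\{1,\gamma-2\}<\lambda<3$. Weight the complete bipartite graph between $X$ and $Y\cup Y'$ as follows:

- For a seen example, $xy$ has length $1$ and $xy'$ has length $\lambda+2$.
- For an unseen example, $xy$ has length $3$ and $xy'$ has length $\lambda$.

Any other path between the endpoints of an edge has at least three edges. Its length is at least $3$, and at least $\lambda+2$ if it ends in $Y'$. The shortest-path metric therefore preserves all the assigned lengths. Place each leftover point at a common large distance from all other points.

Since $\lambda+2>\gamma$ and $\lambda<3$, this metric fits the sample and errs on every unseen example. ∎
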